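# The Incentive for Counterfactual Unfairness Is EXP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

How much utility does an agent give up by being counterfactually fair? With $k$ possible decisions and utilities in $[0,1]$, guessing uniformly is fair and keeps at least a $1/k$ fraction of the optimum. We show that no polynomial-time algorithm improves on this estimate in the worst case, even given a fully specified single-decision causal model. For fixed $k\ge2$ and small $\delta>0$, it is EXP-hard to distinguish models where a fair policy attains utility $1$ from models where none exceeds $1/k+\delta$. This holds for exact fairness with a confounded protected attribute, and for an exponentially small fairness tolerance with a randomized attribute. In both cases the attribute is binary and unobserved, and counterfactual inference takes polynomial time. With an inverse-polynomial tolerance, the problem is PSPACE-complete.

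## 1 Introduction

An incentive has a size, and the size often determines what a designer should do about it. For example:

- An insurer may readily accept a fairness constraint that barely changes its accuracy.
- A lender whose fair policies are no better than guessing needs different data or a different objective.
- An auditor would like to know which of these situations it is facing.

Carey et al. (2020) give a graphical criterion for *response incentives* and apply it to counterfactual fairness (Kusner et al., 2017). When the criterion excludes a response incentive on the protected attribute, some optimal policy is fair, so fairness costs nothing. On the remaining diagrams, the cost depends on the model's parameters.

One might hope to extend the analysis to these diagrams by reading the parameters and settling for a rough estimate. A modest goal would be to tell when fairness is free from when it is almost as costly as possible.

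We show that even this goal requires time $2^{N^{\Omega(1)}}$ on inputs of size $N$, with no unproved complexity assumption. The bound covers exact fairness with a confounded attribute, and exponentially small tolerances with a randomized attribute.

After the setup (Section 2), we state the lower bound (Section 3) and the algorithms that delimit it (Section 4). We then draw consequences for bounded agents and path-specific fairness (Section 5), discuss related work (Section 6), and conclude (Section 7).

## 2 Setup

### 2.1 Structural causal influence models

**Definition 1** (SCIM; Carey et al., 2020). A single-decision *structural causal influence model* $\mathcal M$ consists of a directed acyclic graph on finite-domain variables, together with mutually independent finite-domain exogenous variables $\mathcal E_V$. One node $D$ is the decision, and some childless real-valued nodes are utilities. Each $V\neq D$ is a specified function of its parents and $\mathcal E_V$.

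We write $\mathbf X$ for the parents of $D$ and call its values *contexts*. The decision takes values in $\{1,\dots,k\}$, and the total utility $\mathcal U$ lies in $[0,1]$. A *policy* is any conditional distribution $\pi(d\mid x)$; we take $\mathcal E_D$ to supply whatever randomness the policy needs. Subscripts denote potential responses, so $\mathbf X_a$ is the context under $\mathrm{do}(A=a)$.

As an input to an algorithm, a SCIM is given by explicit tables with rational entries. There is no table for $D$. We write $N$ for the input length.

### 2.2 Counterfactual fairness

Fix a protected attribute $A$ that does not descend from $D$.

**Definition 2** (Fairness; Kusner et al., 2017; Wu et al., 2019). For $\tau\in[0,1]$, a policy is *$\tau$-fair* if
$$\left|\Pr\nolimits_\pi(D_{a'}=d\mid x,a)-\Pr\nolimits_\pi(D=d\mid x,a)\right|\le\tau$$
for all $d,a'$ and all $(x,a)$ of positive probability. A $0$-fair policy is called *fair*.

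Since $\mathcal E_D$ is independent of the other exogenous variables, the condition is equivalent to
$$\left|\mathbb E[\pi(d\mid\mathbf X_{a'})\mid x,a]-\pi(d\mid x)\right|\le\tau.\tag{1}$$

### 2.3 Two families of diagrams

The diagram $\mathcal G_n$ has a hidden class $Z$, a hidden attribute $A$, and observed features $X_0,\dots,X_n$. Its edges are
$$Z\to X_i,\quad A\to X_i,\quad X_i\to D\quad(0\le i\le n),\qquad X_0\to U\leftarrow D.$$
The diagram $\mathcal G_n^+$ adds the confounding edge $Z\to A$.

Inference in these diagrams is easy. Any probability $\Pr(A=a,\mathbf X=x,\mathbf X_{a'}=x')$ is a sum over $Z$ of products over the features. An optimal policy needs only $X_0$, and can be found and evaluated in polynomial time.

## 3 Unfairness incentives

### 3.1 Definition

We measure the incentive to be unfair by the utility that fairness forgoes.

**Definition 3** (Unfairness incentive). Let $V^*$ be the largest expected utility of any policy, and $V_\tau$ the largest expected utility of a $\tau$-fair policy. The *unfairness incentive* is $V^*-V_\tau$.

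**Proposition 4** (Guessing bound). In every model, $V^*/k\le V_\tau\le V^*$.

*Proof.* The uniform policy is fair. In each context it takes an optimal decision with probability at least $1/k$, and utility is nonnegative. ∎

The unfairness incentive therefore lies in $[0,1-1/k]$. On $\mathcal G_n$ and $\mathcal G_n^+$, Proposition 4 also gives a polynomial-time estimate of $V_\tau$ within a factor $k$.

### 3.2 Lower bound

Our main result says that the two ends of this range are hard to tell apart.

**Theorem 5** (Inapproximability). Fix $k\ge2$ and a rational $0<\delta<1-1/k$. Consider the problem of distinguishing
$$V_\tau=1\qquad\text{from}\qquad V_\tau\le 1/k+\delta,$$
given a model with $V^*=1$ in which one of these holds. Under polynomial-time many-one reductions, this problem is:

- **(a)** EXP-complete when $\tau=0$, even on the diagrams $\mathcal G_n^+$ with binary $A$;
- **(b)** EXP-complete when $\tau>0$ is part of the input and written in binary, even on the diagrams $\mathcal G_n$ with $A$ a uniform bit;
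- **(c)** PSPACE-complete when $1/\tau$ is an integer written in unary in the input, even on the diagrams $\mathcal G_n$ with $A$ a uniform bit.

*Proof.* Hardness follows from Lemmas 11 and 12, as shown in Appendix A.4. Membership follows from Theorem 7. ∎

**Corollary 6** (The guessing bound is optimal). For every $1<\alpha<k$ there is a $c>0$ such that no deterministic algorithm running in time $2^{O(N^c)}$ returns a number in $[V_\tau/\alpha,V_\tau]$ on all instances of case (a). The same holds for case (b).

*Proof.* Choose $\delta<1/\alpha-1/k$, so that such an algorithm solves the problem in Theorem 5. By the time hierarchy theorem, some $L\in\mathrm{EXP}$ cannot be decided in time $2^{O(|w|)}$ on inputs $w$. Its reduction has $N=O(|w|^C)$ for some constant $C$. Take $c=1/C$. ∎

The difficulty in Theorem 5 lies in the size of the gap. Fairness constraints are linear, and linear constraints can evaluate a circuit using one number per gate. But a slightly suboptimal policy introduces slack, which such an encoding can double at every layer of an exponentially deep circuit.

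We instead encode the whole state of the computation as a low-degree polynomial. Fairness constraints compare consecutive states along curves. The policy's average value on the graph of the *true* polynomial is then nearly conserved, and errors only add from step to step. Enlarging the field makes the error per step much smaller than the reciprocal of the number of steps, at polynomial cost in the size of the model.

## 4 Upper bounds

The EXP-hard cases involve confounding or a very small tolerance. The next theorem explains why.

**Theorem 7** (Algorithms). For single-decision SCIMs on arbitrary diagrams:

1. $V_\tau$ can be computed in time $2^{\mathrm{poly}(N)}$.
2. If $A$ has no parents and each of its values has positive probability, $V_0$ can be computed in polynomial space.
3. For $\tau,\epsilon\in(0,1]$, $V_\tau$ can be approximated within $\pm\epsilon$ in space $\mathrm{poly}(N,1/\tau,1/\epsilon)$.

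The proof is in Appendix A.5. Unless PSPACE equals EXP, it follows that Theorem 5(a) cannot hold for a randomized attribute, and that Theorem 5(b) cannot hold for inverse-polynomial tolerances.

| Tolerance | Arbitrary attribute | Parentless uniform bit |
|---|---|---|
| $\tau=0$ | EXP-complete | in PSPACE |
| $\tau>0$ in binary | EXP-complete | EXP-complete |
| $1/\tau$ in unary | PSPACE-complete | PSPACE-complete |

Table 1: The complexity of distinguishing no unfairness incentive from a nearly maximal one.

**Relation to response incentives.** There is a response incentive on $A$ if every optimal policy has $D_a(\varepsilon)\ne D(\varepsilon)$ for some $a$ and some exogenous setting $\varepsilon$. Theorem 12 of Carey et al. (2020) states that a fair optimal policy exists exactly when there is no such incentive. We do not use that theorem, because one direction needs an extra hypothesis when $A$ is confounded, as it is in case (a).

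To see this, let $Z,B$ be independent hidden uniform bits, with $A=Z$ and $U=\mathbf 1[D=B]$. Let the only observation be $*$ if $Z=A=0$, and $B$ otherwise. Copying the observation, and guessing uniformly on $*$, is optimal and fair. Yet when $Z=0$, every optimal policy has $D_{A=1}=B$ while $D$ is independent of $B$. The other direction, which is the one used to certify diagrams as free of unfairness incentives, is unaffected.

## 5 Applications

### 5.1 Bounded agents

Incentive analysis assumes an agent capable of attaining the available utility. In our diagrams, attaining $V^*$ is easy. Doing noticeably better than guessing while remaining fair can be infeasible, even when $V_\tau=V^*$.

**Theorem 8** (Fair policies are hard to execute). Fix $k,\delta$ as in Theorem 5, and consider the instances of case (a) with $V_\tau=1$. Call an agent *successful* if, on each of them, its policy is $\tau$-fair and has expected utility at least $1/k+\delta$.

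1. For some $c>0$, no successful agent computes $\pi(\cdot\mid x)$ from $(\mathcal M,\tau,x)$ in deterministic time $2^{O(N^c)}$.
2. If a successful agent samples its decision from $(\mathcal M,\tau,x)$ in randomized polynomial time, then $\mathrm{EXP}=\mathrm{BPP}$.

The same statements hold for case (b).

The proof is in Appendix A.4. Thus knowing that an ideal agent has no unfairness incentive gives no general guarantee about an efficient one.

### 5.2 Path-specific fairness

Path-specific counterfactual fairness permits some routes of influence (Chiappa, 2019). Add the edge $A\to Z$ to $\mathcal G_n$, and regard the paths through $Z$ as permitted. Definition 2 is then applied to the decision obtained by setting $A=a'$ while holding $Z$ at its actual value.

**Corollary 9.** The hardness in Theorem 5(a) also holds for exact path-specific fairness on these diagrams, with $A$ a parentless uniform bit.

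*Proof.* In the model $\mathcal M^+$ of Lemma 12, $A$ copies a uniform bit $b$ of $Z$ that is independent of the rest of $Z$. Let $b$ copy $A$ instead. The joint law of $A$, the actual context and the counterfactual context is unchanged. So are the fairness constraints and the utility. ∎

## 6 Related Work

We discuss earlier work on incentives and fairness, on the complexity of causal reasoning, and on the techniques used in our proof.

### 6.1 Incentives and fair policies

Everitt et al. (2021) develop the criteria of Carey et al. (2020), and Ashurst et al. (2022) give criteria for introduced unfairness. These results determine whether a diagram admits an incentive.

Nilforoshan et al. (2022) compute optimal fair policies by a linear program over all contexts, which gives Theorem 7(1). Zhou et al. (2024) find the optimal fair predictor under an invertibility assumption. Fawkes and Evans (2023) show that, in almost all discrete models, counterfactually invariant functions depend only on non-descendants of the attribute. We know of no earlier inapproximability result for $V_\tau$.

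### 6.2 Complexity of causal reasoning

Counterfactual inference is tractable at bounded treewidth (Han et al., 2023). Deciding whether an agent in an influence diagram can exceed a given utility is $\mathrm{NP}^{\mathrm{PP}}$-complete when its policies have small tables (Fox et al., 2023). Dörfler et al. (2025) prove NEXP-completeness for satisfiability of counterfactual formulas, where the model itself must be found. In our setting the model is given, and there is only one decision.

### 6.3 Algebraic proof systems

Our construction borrows multilinear encodings from Babai et al. (1991) and arithmetization from Shamir (1992) and Shen (1992). Comparing local views with the true encoded computation along random lines or curves is an idea from the characterizations of EXP by Feige and Kilian (1997) and Kalai et al. (2014). Lemma 11 adapts it to constraints that only equate two averages.

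Approximating general linear programs is P-complete (Serna, 1991). That result does not directly give a gap here, since fairness constraints have a restricted form and every constant policy satisfies them. Theorem 7(3) follows the strategy of Ito (2010), who approximates an exponentially large linear program in polynomial space.

## 7 Conclusion

A diagram can certify that fairness is free. When it does not, even complete knowledge of the model need not yield a useful estimate of the cost. In the settings of Theorem 5(a) and (b), the factor obtained by guessing is the best that any deterministic polynomial-time algorithm can guarantee.

These are worst-case results for an unobserved attribute. We have not determined the best approximation when the attribute is observed, or when the tolerance is a fixed positive constant.

## References

- S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.
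- C. Ashurst, R. Carey, S. Chiappa, and T. Everitt. Why fair labels can yield unfair predictions: Graphical conditions for introduced unfairness. In *AAAI*, 2022.
- L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1, 1991.
- R. Carey, E. Langlois, T. Everitt, and S. Legg. The incentives that shape behaviour. arXiv:2001.07118, 2020.
- S. Chiappa. Path-specific counterfactual fairness. In *AAAI*, 2019.
- J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. From probability to counterfactuals: the increasing complexity of satisfiability in Pearl's causal hierarchy. In *ICLR*, 2025.
- T. Everitt, R. Carey, E. Langlois, P. Ortega, and S. Legg. Agent incentives: A causal perspective. In *AAAI*, 2021.
- J. Fawkes and R. Evans. Results on counterfactual invariance. arXiv:2307.08519, 2023.
- U. Feige and J. Kilian. Making games short. In *STOC*, 1997.
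- J. Fox, M. MacDermott, L. Hammond, P. Harrenstein, A. Abate, and M. Wooldridge. On imperfect recall in multi-agent influence diagrams. arXiv:2307.05059, 2023.
- Y. Han, Y. Chen, and A. Darwiche. On the complexity of counterfactual reasoning. In *IJCAI*, 2023.
- T. Ito. Polynomial-space approximation of no-signaling provers. In *ICALP*, 2010.
- Y. Kalai, R. Raz, and R. Rothblum. How to delegate computations: the power of no-signaling proofs. In *STOC*, 2014.
- M. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. In *NeurIPS*, 2017.
- H. Nilforoshan, J. Gaebler, R. Shroff, and S. Goel. Causal conceptions of fairness and their consequences. In *ICML*, 2022.
- C. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
- M. Serna. Approximating linear programming is log-space complete for P. *Information Processing Letters*, 37, 1991.
- A. Shamir. IP = PSPACE. *Journal of the ACM*, 39, 1992.
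- A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM*, 39, 1992.
- V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.
- Y. Wu, L. Zhang, and X. Wu. Counterfactual fairness: Unidentification, bound and algorithm. In *IJCAI*, 2019.
- Z. Zhou et al. Counterfactual fairness by combining factual and counterfactual predictions. arXiv:2409.01977, 2024.

## A Proofs

### A.1 Preliminaries

We use four standard results.

**(F1) Succinct circuits** (Papadimitriou, 1994, Chapter 20). Let $L\in\mathrm{EXP}$. There is a polynomial $m=m(|w|)$ such that the following holds with $T=2^m-1$. Given $w$ and $1\le t\le T$, one can compute in polynomial time indices $0\le i_t,j_t<t$ and a function $\gamma_t:\{0,1\}^2\to\{0,1\}$. The sequence $y_0=0$, $y_t=\gamma_t(y_{i_t},y_{j_t})$ has $y_T=1$ exactly when $w\in L$.

**(F2) Arithmetization** (Shamir, 1992; Shen, 1992). Let $L\in\mathrm{PSPACE}$. From $w$ one can compute in polynomial time an arithmetic formula $f_1(z_1,\dots,z_m)$ and operators $O_2,\dots,O_T$. Each operator acts on one variable $z$, and sends $f$ to one of
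$$f|_{z=0}\,f|_{z=1},\qquad 1-(1-f|_{z=0})(1-f|_{z=1}),\qquad(1-z)f|_{z=0}+zf|_{z=1}.$$
Put $f_t=O_tf_{t-1}$. Over any field, every $f_t$ has degree at most $\Delta=\mathrm{poly}(|w|)$ in each variable, and $f_T$ is the constant $\mathbf 1[w\in L]$.

**(F3) Fields** (Shoup, 1990). A field with $2^e$ elements can be constructed deterministically in time $\mathrm{poly}(e)$.

**(F4) Multiplicative weights** (Arora et al., 2012, Theorem 2.1). Let $c^1,\dots,c^R\in[-1,1]^M$ and $0<\gamma\le1/2$. Let $p^t$ be the distribution with $p^t_i\propto\prod_{s<t}(1-\gamma c_i^s)$. Then, for every $i$,
$$\sum_t\langle p^t,c^t\rangle\le\sum_t c^t_i+\gamma R+\frac{\ln M}{\gamma}.$$

### A.2 Encoding computations by averages

**Definition 10** (Averaging system). An *averaging system* is a Boolean circuit $\mathcal S$. It maps a *check* $c\in\{0,1\}^r$, a *side* $b\in\{0,1\}$ and a *seed* $s\in\{0,1\}^r$ to a *variable* in $\{0,1\}^r$. For an assignment $q:\{0,1\}^r\to[0,1]$, define
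$$\operatorname{viol}(q)=\max_c\left|\mathbb E_s\,q(\mathcal S(c,0,s))-\mathbb E_s\,q(\mathcal S(c,1,s))\right|,$$
where $s$ is uniform.

We describe a check by its two randomly sampled variables, writing "$v$ versus $v'$". Names and seeds are padded to a common length. A string that names no check returns one fixed variable on both sides.

The next lemma builds a switch. It leaves two variables free to differ if a computation accepts, and ties them together if it rejects.

**Lemma 11** (Switch). Let $L\in\mathrm{EXP}$. Given $w$ and a power of two $\eta\le1/2$, one can construct in time $\mathrm{poly}(|w|,\log(1/\eta))$ an averaging system with variables $\top,\bot$, and an integer $H\le2^{\mathrm{poly}(|w|)}$ that does not depend on $\eta$, such that:

1. If $w\in L$, some assignment has $q(\top)=1$, $q(\bot)=0$ and $\operatorname{viol}(q)=0$.
2. If $w\notin L$, every assignment has $|q(\top)-q(\bot)|\le H(\operatorname{viol}(q)+2\eta)$.

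If $L\in\mathrm{PSPACE}$, one can take $H\le\mathrm{poly}(|w|)$.

*Proof.* **Step 1: tables and views.** Let $\mathbb F$ be a finite field of characteristic two, obtained from (F3). We will define:

- functions $P_0,\dots,P_T$ on $\mathbb F^m$, with $P_0=0$;
- a set $S\subseteq\mathbb F$ whose size is a power of two;
- curves $C_{t,u}:\mathbb F\to\mathbb F^m$, for $1\le t\le T$ and $u\in\mathbb F^m$;
- a set of functions on $\mathbb F$ called *views*, some of which are *rejecting*;
- maps $\Phi_{t,u}$ from views to views.

They will have four properties.

- **(P1)** For each $t$, the point $C_{t,u}(s)$ is uniform on $\mathbb F^m$ when $(u,s)$ is uniform on $\mathbb F^m\times S$.
- **(P2)** Distinct views agree on at most an $\eta$ fraction of $S$.
- **(P3)** Both $P_{t-1}\circ C_{t,u}$ and $P_t\circ C_{t,u}$ are views. The map $\Phi_{t,u}$ is injective and sends the first to the second.
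- **(P4)** For every $u$, the view $P_T\circ C_{T,u}$ is rejecting exactly when $w\notin L$.

*Construction for EXP.* Use (F1), and identify $\{0,\dots,T\}$ with $\{0,1\}^m\subset\mathbb F^m$. Let $\chi_i$ be the multilinear polynomial that is $1$ at $i$ and $0$ elsewhere on $\{0,1\}^m$. Set
$$P_t=\sum_{i\le t}y_i\chi_i.$$
Take the smallest such field with $|\mathbb F|\ge 6m/\eta$. Fix distinct $\alpha_0,\alpha_1,\alpha_2\in\mathbb F$ whose binary representations have leading bit $0$. Let $S$ be the half of $\mathbb F$ with leading bit $1$.

Let $Q_t$ be the curve of degree at most two that takes the values $t,i_t,j_t$ at $\alpha_0,\alpha_1,\alpha_2$. Define
$$C_{t,u}(s)=Q_t(s)+(s-\alpha_0)(s-\alpha_1)(s-\alpha_2)\,u.$$
For $s\in S$ the coefficient of $u$ is nonzero, which gives (P1).

The views are the univariate polynomials of degree at most $3m$. Distinct views agree at no more than $3m\le\eta|S|$ points, which gives (P2).

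Extend $\gamma_t$ by zero to $\mathbb F^2$, and put
$$\Phi_{t,u}(g)=g+\gamma_t\big(g(\alpha_1),g(\alpha_2)\big)\cdot(\chi_t\circ C_{t,u}).$$
Since $i_t,j_t\ne t$, the added polynomial vanishes at $\alpha_1$ and $\alpha_2$. It can therefore be recovered from $\Phi_{t,u}(g)$, so $\Phi_{t,u}$ is injective. When $g=P_{t-1}\circ C_{t,u}$, its coefficient is $\gamma_t(y_{i_t},y_{j_t})=y_t$. This gives (P3).

Call $g$ rejecting if $g(\alpha_0)=0$. Then (P4) follows from $P_T(C_{T,u}(\alpha_0))=y_T$.

*Construction for PSPACE.* Use (F2), take the smallest such field with $|\mathbb F|\ge\Delta/\eta$, and let $S=\mathbb F$. Let $P_t=(f_1,\dots,f_t,0,\dots,0)$, with $T$ components. Let $C_{t,u}(s)$ be $u$ with $s$ substituted in the coordinate on which $O_t$ acts (the first coordinate if $t=1$). The views are the $T$-tuples of univariate polynomials of degree at most $\Delta$. Properties (P1) and (P2) are immediate.

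For $t\ge2$, the map $\Phi_{t,u}$ adds $O_tg_{t-1}$ to the component $g_t$, with $O_t$ acting on the variable $s$. For $t=1$, it adds $f_1\circ C_{1,u}$ to $g_1$. These maps are invertible. Restriction to the line $C_{t,u}$ commutes with $O_t$, so (P3) holds. Calling $g$ rejecting when $g_T=0$ gives (P4).

**Step 2: the checks.** The variables are $\top$, $\bot$ and all triples $(t,z,e)$, where $0\le t\le T$, $z\in\mathbb F^m$, and $e$ lies in the codomain of the $P_t$. With $z\in\mathbb F^m$ and $s\in S$ uniform, the checks are:

- *Start:* $\top$ versus $(0,z,0)$.
- *Step,* for each $t,u$ and each view $g$: $\big(t-1,C_{t,u}(s),g(s)\big)$ versus $\big(t,C_{t,u}(s),(\Phi_{t,u}g)(s)\big)$.
- *End,* for each $u$ and each rejecting view $g$: $\big(T,C_{T,u}(s),g(s)\big)$ versus $\bot$.

All names have $\mathrm{poly}(|w|,\log(1/\eta))$ bits. Sampling either side takes polynomial time, because it never evaluates $P_t$. The checks therefore form an averaging system that can be constructed in the stated time. Write $\nu(q)$ for its violation.

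**Step 3: acceptance.** Suppose $w\in L$. Set $q(\top)=1$, $q(\bot)=0$ and
$$q(t,z,e)=\mathbf 1[P_t(z)=e].$$
Both sides of the start check have average $1$. So do both sides of a step check with $g=P_{t-1}\circ C_{t,u}$.

For any other $g$, injectivity gives $\Phi_{t,u}g\ne P_t\circ C_{t,u}$. By (P2), both averages then lie in $[0,\eta]$. In an end check, (P4) gives $g\neq P_T\circ C_{T,u}$, so again both averages lie in $[0,\eta]$. Hence $\nu(q)\le\eta$.

**Step 4: rejection.** Suppose $w\notin L$, and let $q$ be any assignment. Define
$$\mu_t=\mathbb E_z\,q(t,z,P_t(z)).$$
The start check gives $|q(\top)-\mu_0|\le\nu(q)$.

For each $t$, take the step checks with $g=P_{t-1}\circ C_{t,u}$ and average over $u$. By (P1) and (P3), this gives $|\mu_{t-1}-\mu_t|\le\nu(q)$.

By (P4), there is an end check with $g=P_T\circ C_{T,u}$ for every $u$. Averaging these gives $|\mu_T-q(\bot)|\le\nu(q)$. Summing the inequalities, with $H=T+2$,
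$$|q(\top)-q(\bot)|\le H\nu(q).\tag{2}$$

**Step 5: exactness.** Give each side of each check a new private variable. Modify that side to return its private variable with probability $\eta$, and otherwise to sample as before. This is the final system.

Let $\beta$ be the old difference between the two sides of a check, and let $q_0,q_1$ be the values of its private variables. The new difference is
$$(1-\eta)\beta+\eta(q_0-q_1).$$
If $|\beta|\le\eta$, some $q_0,q_1\in[0,1]$ make this zero. With Step 3, this proves part 1.

For any assignment, $|\beta|\le1$ and $|q_0-q_1|\le1$, so the old and new differences are within $2\eta$. Thus $\nu(q)\le\operatorname{viol}(q)+2\eta$, and (2) proves part 2. ∎

### A.3 From averages to counterfactuals

We now arrange for a change in $A$ to execute one step of a program that samples a side of a check.

**Lemma 12** (Realization). Let $\mathcal S$ be an averaging system with distinct designated variables $\ell_1,\dots,\ell_k$. One can compute in polynomial time an integer $h\le\mathrm{poly}(|\mathcal S|)$ with the following property.

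Given a rational $\xi\in(0,1)$, one can construct in polynomial time a model $\mathcal M^+$ on $\mathcal G_n^+$ and a model $\mathcal M$ on $\mathcal G_n$. In both, $A$ is a uniform bit and $V^*=1$. There is a polynomial-time map $v\mapsto[v]$ from variables to contexts such that:

1. In either model, every policy has $\mathbb E_\pi[\mathcal U]\le\xi+\frac1k\sum_j\pi(j\mid[\ell_j])$.
2. If $\pi$ is $\tau$-fair in either model, then for each $d$ the assignment $v\mapsto\pi(d\mid[v])$ has violation at most $2h(\tau+\xi)$.
3. Suppose distributions $p(\cdot\mid v)$ on decisions satisfy $p(j\mid\ell_j)=1$ for all $j$, and $\operatorname{viol}(p(d\mid\cdot))=0$ for all $d$. Then some policy with expected utility $1$ is fair in $\mathcal M^+$ and $\xi$-fair in $\mathcal M$.

*Proof.* **The program.** Consider the following program on $n$ binary cells, run in a mode $b\in\{0,1\}$. It treats the first $r$ cells as a check $c$, and overwrites every other cell before using it.

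- Write $b$ into a dedicated cell, and fill $r$ further cells with a uniform seed $s$.
- Evaluate $v=\mathcal S(c,b,s)$, using one cell per gate.
- Copy $v$ into the first $r$ cells and zero the rest.
- Halt in state $\mathsf{halt}_j$ if $v=\ell_j$, and in state $\mathsf{halt}_0$ if $v$ is not designated.

Let $[v]$ be the final configuration, consisting of the state and the cells.

The program has no loops. It can therefore be implemented with running states $1,\dots,h$, where $h\le\mathrm{poly}(|\mathcal S|)$ and $1$ is the start. Each running state addresses one fixed cell. It reads that cell and one random bit, rewrites the cell, and moves to a higher-numbered state or a halting state. Only state $1$ consults $b$.

Let $K_b$ be the one-step transition kernel on all configurations, with halting configurations left fixed. For any configuration $x_c$ in state $1$ whose first $r$ cells hold $c$, and any function $q$ on configurations,
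$$(K_b^hq)(x_c)=\mathbb E_s\,q([\mathcal S(c,b,s)]).\tag{3}$$

**The models.** Contexts are configurations: $X_0$ is the state and $X_1,\dots,X_n$ are the cells. Put $\rho=\xi/(2^{n+1}(k+2))$.

Let $Z=(\kappa,\sigma,b,\omega)$ have independent components, with $\sigma,b,\omega$ uniform bits. The component $\kappa$ takes:

- each running state $i$ with probability $\rho^{h+2-i}$;
- each of the $k+1$ halting states with probability $\rho$;
- each of $k$ extra values $\mathsf{main}_1,\dots,\mathsf{main}_k$ with an equal share of the remainder.

The first two groups have total probability at most $(k+2)\rho\le\xi$. Let $\mathcal E_{X_1},\dots,\mathcal E_{X_n}$ be uniform bits.

Define a configuration $Y$ as follows. If $\kappa=\mathsf{main}_j$, then $Y=[\ell_j]$. Otherwise $Y$ has state $\kappa$ and cell $i$ holds $\mathcal E_{X_i}$, except that the cell addressed by a running state holds $\sigma$. Let $Y'$ be the result of one step from $Y$, in mode $b$ with random bit $\omega$. Set
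$$\mathbf X=\begin{cases}Y&\text{if }A=b,\\ Y'&\text{if }A\ne b.\end{cases}$$
The step reads only information contained in $Z$. Hence each $X_i$ is a function of $Z$, $A$ and $\mathcal E_{X_i}$, with a table of polynomial size.

In $\mathcal M^+$, set $A=b$. In $\mathcal M$, let $A$ be an independent uniform bit. In both, let $U=0$ if $X_0=\mathsf{halt}_j$ and $D\ne j$ for some $j\ge1$, and let $U=1$ otherwise. Then $V^*=1$. Part 1 follows by conditioning on $\kappa$.

**The counterfactual kernels.** Every pair $(x,a)$ has positive probability in both models. We claim that, for every $[0,1]$-valued function $q$ on configurations,
$$\left|\mathbb E[q(\mathbf X_{1-a})\mid x,a]-(K_aq)(x)\right|\le\xi,\tag{4}$$
and that the left side is zero in $\mathcal M^+$.

In $\mathcal M^+$, the conditioning event is $\{Y=x,b=a\}$, which is independent of $\omega$. On this event $\mathbf X_{1-a}=Y'$, which has law $K_a(x,\cdot)$.

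In $\mathcal M$, split the conditioning event into
$$B=\{A=a,\ b\neq a,\ Y\text{ is running},\ Y'=x\}$$
and the remainder $F$. If $x$ is running, then $F=\{A=b=a,\ Y=x\}$. If $x$ is halting, then $F=\{A=a,\ Y=x\}$. In both cases $\mathbf X_{1-a}$ has law $K_a(x,\cdot)$ given $F$.

Let $\lambda$ be the probability that $\kappa$ equals the state of $x$. Then $\Pr(F)\ge2^{-n}\lambda/4$. On $B$, the value of $\kappa$ is an earlier running state, and these have total probability at most $2\rho\lambda$. So $\Pr(B)\le2\rho\lambda/4$, and $\Pr(B)/\Pr(F)\le2^{n+1}\rho\le\xi$. This proves (4).

**Part 2.** Let $q=\pi(d\mid\cdot)$. By (1) and (4), $\|K_bq-q\|_\infty\le\tau+\xi$ for both $b$. Markov kernels do not increase the supremum norm, so $\|K_b^hq-q\|_\infty\le h(\tau+\xi)$. By (3), both sides of check $c$ are within $h(\tau+\xi)$ of $q(x_c)$.

**Part 3.** In state $\mathsf{halt}_j$ with $j\ge1$, let $\pi$ choose $j$. In state $\mathsf{halt}_0$, let it use $p(\cdot\mid v)$, where $v$ is the content of the first $r$ cells. This ensures utility $1$, and gives $\pi(\cdot\mid[v])=p(\cdot\mid v)$ for all $v$.

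On states $h,h-1,\dots,2$ in turn, define $\pi(d\mid x)=(K_b\pi(d\mid\cdot))(x)$. This does not depend on $b$. At a configuration $x_c$ in state $1$, the same expression equals $\mathbb E_s\,p(d\mid\mathcal S(c,b,s))$. By hypothesis this does not depend on $b$ either, so we use it to define $\pi(d\mid x_c)$.

Now $K_b\pi(d\mid\cdot)=\pi(d\mid\cdot)$ everywhere, for both $b$. Condition (1) is trivial for $a'=a$, and (4) gives the stated bounds for $a'=1-a$. ∎

### A.4 Lower bounds

*Proof of hardness in Theorem 5.* Let $L\in\mathrm{EXP}$, let $w$ be an input, and take $H$ from Lemma 11. Let $\eta$ be the largest power of two that is at most $\delta/(16H)$.

For each $j=2,\dots,k$, take a copy of the switch with $\top=\ell_j$ and $\bot=\ell_1$. The copies share only $\ell_1$. Apply Lemma 12 to their union with
$$\xi=1/\lceil32hH/\delta\rceil.$$
For case (a), output $\mathcal M^+$ with $\tau=0$. For cases (b) and (c), output $\mathcal M$ with $\tau=\xi$.

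Suppose $w\in L$, and take $q$ from Lemma 11(1). At a variable $v$ of copy $j$, let $p$ choose $j$ with probability $q(v)$ and choose $1$ otherwise. These definitions agree at $\ell_1$. On each copy, $p(d\mid\cdot)$ is $q$, $1-q$ or $0$, so its violation is zero. Lemma 12(3) gives $V_\tau=1$.

Suppose $w\notin L$, and let $\pi$ be $\tau$-fair. By Lemma 12(2), each assignment $v\mapsto\pi(d\mid[v])$ has violation at most $4h\xi\le\delta/(8H)$. Lemma 11(2) then gives
$$\left|\pi(j\mid[\ell_j])-\pi(j\mid[\ell_1])\right|\le\delta/4\qquad\text{for all }j.\tag{5}$$
Since $\sum_j\pi(j\mid[\ell_1])=1$, Lemma 12(1) bounds the expected utility by $\xi+1/k+\delta/4\le1/k+\delta$.

The reduction takes polynomial time because $\log H$ and $h$ are polynomial in $|w|$. This proves (a) and (b). If $L\in\mathrm{PSPACE}$, then $H$ is itself polynomial. So is $1/\xi$, which proves (c). ∎

*Proof of Theorem 8.* Let $L\in\mathrm{EXP}$. For each $j=2,\dots,k$, introduce a variable $o_j$ and two switches:

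- one for $L$, with $\top=\ell_j$ and $\bot=o_j$;
- one for the complement of $L$, with $\top=o_j$ and $\bot=\ell_1$.

Use the larger of their two values of $H$, and choose $\eta$, $\xi$, $\tau$ and the model as above.

In each pair, exactly one switch accepts. On that switch, define $p$ from Lemma 11(1) as before. On the other, let $p$ be the constant decision that agrees with it at $o_j$. Constant assignments have zero violation, so $V_\tau=1$ whether or not $w\in L$.

Let $\pi$ be the policy of a successful agent. Choose $j$ to maximize $\pi(j\mid[\ell_j])-\pi(j\mid[\ell_1])$. By Lemma 12(1), this difference is at least $\delta-\xi\ge3\delta/4$, so $j\ne1$.

Apply the argument for (5) to the rejecting switch. It shows that $\pi(j\mid[o_j])$ is within $\delta/4$ of $\pi(j\mid[\ell_1])$ if $w\in L$, and within $\delta/4$ of $\pi(j\mid[\ell_j])$ otherwise. Checking which is nearer decides $L$, using the policy at only $2k-1$ contexts.

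Part 1 now follows from the time hierarchy theorem, as in Corollary 6. For part 2, a constant number of samples estimates all the required probabilities within $\delta/50$, with probability at least $2/3$. The same rule is correct when applied to such estimates, so $L\in\mathrm{BPP}$. ∎

### A.5 Upper bounds

*Proof of Theorem 7.* Let $u(x,d)=\mathbb E[\mathbf 1[\mathbf X=x]\,\mathcal U_d]$, so that
$$\mathbb E_\pi[\mathcal U]=\sum_{x,d}u(x,d)\,\pi(d\mid x).$$
Each $u(x,d)$, and each coefficient in (1), has polynomially many bits. It can be computed in polynomial space by enumerating the exogenous settings.

**Part 1.** The value $V_\tau$ is the optimum of a linear program of size $2^{\mathrm{poly}(N)}$, and linear programming takes polynomial time.

**Part 2.** A parentless $A$ is independent of $(\mathbf X_a)_a$. Let $\pi$ be fair and put $q=\pi(d\mid\cdot)$. Then (1) gives $\mathbb E[q(\mathbf X_{a'})\mid\mathbf X_a]=q(\mathbf X_a)$ for all $a,a'$. Hence
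$$\mathbb E[q(\mathbf X_a)^2]=\mathbb E[q(\mathbf X_a)q(\mathbf X_{a'})]=\mathbb E[q(\mathbf X_{a'})^2],$$
so $q(\mathbf X_a)=q(\mathbf X_{a'})$ almost surely. Conversely, this equality implies (1) with $\tau=0$.

Join $\mathbf X_a(\varepsilon)$ to $\mathbf X_{a'}(\varepsilon)$ for all $a,a'$ and every $\varepsilon$ of positive probability. The fair policies are exactly those that are constant on each component $C$ of this graph. Therefore
$$V_0=\sum_C\max_d\sum_{x\in C}u(x,d).$$
By Savitch's theorem, connectivity can be tested in polynomial space. Representing each component by its least context lets us evaluate the sum in polynomial space.

**Part 3.** Fix $\theta\in[0,1]$. Write the two inequalities in each instance of (1), together with $\mathbb E_\pi[\mathcal U]\ge\theta$, as affine constraints $G_i(\pi)\ge0$. There are $M\le2^{\mathrm{poly}(N)}$ of them, and $|G_i|\le2$ on all policies.

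Put $\gamma=\epsilon\tau/16$. Round the coefficients to polynomially many binary places, obtaining functions $\tilde G_i$ within $\gamma$ of $G_i$ on all policies.

Run $R=\lceil\gamma^{-2}\ln M\rceil$ rounds of (F4). In round $t$, let $\pi_t$ be a deterministic policy maximizing $\sum_ip_i^t\tilde G_i(\pi)$, and set $c_i^t=\tilde G_i(\pi_t)/3$. The maximization separates over contexts, and we break ties by the least decision. Let $\bar\pi$ be the average of the $\pi_t$. Accept $\theta$ if $G_i(\bar\pi)\ge-8\gamma$ for all $i$.

If $V_\tau\ge\theta$, then $\langle p^t,c^t\rangle\ge-\gamma/3$ in every round. By (F4), $\tilde G_i(\bar\pi)\ge-7\gamma$ for all $i$, so we accept.

Conversely, if we accept, then $\bar\pi$ is $(\tau+8\gamma)$-fair and has utility at least $\theta-8\gamma$. Mix in the uniform policy with weight $8\gamma/(\tau+8\gamma)$. The result is $\tau$-fair and has utility at least $\theta-16\gamma/\tau=\theta-\epsilon$. Thus the largest accepted multiple of $\epsilon$ in $[0,1]$ is within $\epsilon$ of $V_\tau$.

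No policy needs to be stored. The decision $\pi_t(x)$ can be computed by looping over constraints and contexts, using the unnormalized weights and recomputing decisions from earlier rounds when needed. The recursion has depth at most $R$. Each level stores polynomially many counters and rational numbers of $\mathrm{poly}(N,R)$ bits. The total space is therefore $\mathrm{poly}(N,1/\tau,1/\epsilon)$. ∎
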